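\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLmin}{\underline{\KL}}
\newcommand{\KLmax}{\overline{\KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Sharp bounds on the size of Bayesian coresets\\ for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
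A Bayesian coreset replaces $N$ observations by $M$ weighted ones while approximately preserving the posterior. For regular models with $d$ parameters and i.i.d.\ data, published lower bounds that cover every construction stop at $M\geq d$, and a polylogarithmic $M$ is known to suffice under further hypotheses. This work shows that regularity alone guarantees no sublinear size at all. It also determines the optimal size, including the leading constant, in a standard regular model: a univariate mixture of $K\geq2$ Gaussians with unknown scales. The smallest coreset with vanishing Kullback--Leibler (KL) divergence has size asymptotic to $N/W(\Delta N)$, where the function $W$ depends only on the prior for the scales and the constant $\Delta$ only on the data distribution. This is $N/2$ for a half-Cauchy prior, of order $\sqrt N$ for a log-normal prior, and $(\log N)/(2\Delta)$ for an inverse-gamma prior. Bounded KL divergence requires a size of the same order. The lower bounds hold even for synthetic coreset points, and a subsample-optimize construction attains them. As a consequence, the subexponentiality constant on which the general upper bounds rely grows faster than every power of $N$ in these models.
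\end{abstract}

\section{Introduction}

Each step of a standard posterior sampler evaluates the likelihood of the whole dataset, which is costly when the number of observations $N$ is large. \emph{Bayesian coresets} \cite{Huggins16} reduce this cost by running inference on a weighted subset of $M\ll N$ observations. The subset can be built by importance sampling \cite{Huggins16}, by greedy selection \cite{Hilbert,GIGA,SparseVI}, or by subsampling and then optimizing the weights \cite{Chen22,Naik22,Jankowiak22}. None of these methods can succeed unless a small accurate coreset exists, so it is important to know how small $M$ can be.

The available theory suggests that $M$ can be very small in regular parametric models. Naik et al.\ \cite{Naik22} show that $O(\log N)$ points suffice in exponential families and in smooth strongly log-concave models. Campbell \cite{Campbell24} obtains a polylogarithmic size without log-concavity, assuming a bounded subexponentiality constant and an alignment condition, and asks for general bounds on these two quantities for i.i.d.\ data. In the other direction, the same paper proves that importance weighting needs $M\propto N$, but its bound for arbitrary constructions is only $M\geq d$, the parameter dimension. The lower bound of \cite{Pseudo} is also governed by the dimension. Lower bounds for uniform approximation of a loss \cite{Munteanu18,Ding26} use worst-case datasets and do not constrain posterior approximations. We know of no published lower bound that grows with $N$ and applies to every construction in a fixed regular model with i.i.d.\ data.

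This article gives such a bound, together with a matching upper bound, for finite Gaussian mixtures. These models satisfy the regularity conditions (A1--5) of \cite{Campbell24} (Proposition~\ref{prop:regular}), and five parameters are enough. The main results are two lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:sharp}) and two upper bounds (Theorems~\ref{thm:upper} and~\ref{thm:tradeoff}). Together they identify the optimal size up to a factor $1+o(1)$ (Corollary~\ref{cor:main}). In particular,
\begin{itemize}
\item under a half-Cauchy, half-normal or exponential prior on the scales, vanishing KL divergence requires \emph{half of the data}, so the polylogarithmic guarantee does not extend to all regular models;
\item under an inverse-gamma prior on the variances the optimal size is of order $\log N$, and every rate $N^\rho$ with $0<\rho\leq1$ and $(\log N)^\kappa$ with $\kappa>0$ is optimal for some prior (Corollary~\ref{cor:priors});
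\item the subexponentiality constant has no polynomial bound in $N$, even for priors that admit coresets of logarithmic size (Corollary~\ref{cor:beta}).
\end{itemize}

The obstruction comes from a classical fact: the mixture likelihood is unbounded when a component shrinks onto an observation \cite{KW56,Day69}. Integration against the prior makes these singularities harmless for the full data, but a large weight amplifies them. Fern\'andez and Steel \cite{FS98} observed the related phenomenon that special samples, such as those with ties, can make a posterior improper under a proper prior. Coresets for the mixture likelihood \cite{Lucic18} avoid the singularities by bounding the covariance eigenvalues, and have size independent of $N$. The contribution here is to find the exact price of the singularities, including for priors under which every coreset posterior is proper. Our upper bound adapts an idea from the consistency theory of penalized likelihood \cite{CTZ08,CT09}: split the parameter space by the number of narrow components and count the observations near each one. The weights we use are the calibration weights of survey sampling \cite{DS92}. All proofs are in Appendix~\ref{sec:proofs}.

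\textbf{Notation.} Limits are taken as $N\to\infty$ with the model fixed, and ``w.h.p.'' means with probability tending to one. Constants $c,C>0$ may change from line to line and never depend on $N$, the data or the coreset. We write $Qf=\int f\,dQ$, use matching upper and lower case letters for a distribution on $\R$ and its density, and let $\phi_{\mu,\sigma}$ be the $\mathcal N(\mu,\sigma^2)$ density. The positive and negative parts of the logarithm are $\log^+$ and $\log^-$.

\section{Background}

Fix $K\geq2$ and let $d=3K-1$. The parameter is $\theta=(a_k,\mu_k,\sigma_k)_{k=1}^K$, with $a$ in the open simplex, and
\[
p_\theta=\sum_{k=1}^Ka_k\phi_{\mu_k,\sigma_k},\qquad \ell(\theta)=\sum_{n=1}^N\log p_\theta(X_n),\qquad \pi(d\theta)\propto e^{\ell(\theta)}\pi_0(d\theta).
\]
The following assumption is in force throughout.

\begin{assumption}\label{assum}
Under the prior $\pi_0$, the variables $a,\mu_1,\dots,\mu_K,\sigma_1,\dots,\sigma_K$ are independent and have positive continuous densities. The means share a bounded density $h$ on $\R$. The scales share a density $g$ on $(0,\infty)$ with $\int\sigma^{-\gamma}g(\sigma)d\sigma<\infty$ for some $\gamma>0$. The data are i.i.d.\ from $p_0=p_{\theta_0}$, whose $K$ components are distinct and whose $K$th scale is strictly the largest.
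\end{assumption}

A \emph{pseudocoreset} \cite{Pseudo} of size $M$ consists of points $y_1,\dots,y_M\in\R$ and weights $w_1,\dots,w_M\geq0$, all of which may depend on the data. It is a \emph{coreset} if the points are observations. It defines
\[
\bar w=\sum_mw_m,\qquad \ell_w(\theta)=\sum_mw_m\log p_\theta(y_m),\qquad Z(w)=\int e^{\ell_w}d\pi_0,\qquad \pi_w=\frac{e^{\ell_w}\pi_0}{Z(w)}.
\]
Following \cite{Campbell24}, $\KLmin(w)$ and $\KLmax(w)$ are the smaller and the larger of $\KL(\pi\|\pi_w)$ and $\KL(\pi_w\|\pi)$. If $Z(w)=\infty$, both divergences are set to $\infty$ and the total variation distance $\TV(\pi,\pi_w)$ is set to 1.

Parameters that differ by a relabelling of components are identified. This changes no divergence, since $\pi_w/\pi$ is invariant under relabelling. Near $\theta_0$ we use the natural coordinates $\eta\in\R^d$ given by
\begin{equation}\label{eq:natural}
p_\eta(x)=e^{-A(\eta)}\sum_{k=1}^K\exp(\eta_{k0}+\eta_{k1}x+\eta_{k2}x^2),\qquad \eta_{K0}=0,\quad \eta_{k2}<0,
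\end{equation}
where $A$ is the log normalizing constant. Derivatives and densities on the parameter space are taken in $\eta$. The point $\eta_0$ corresponds to $\theta_0$, and $B$ is a small closed ball around $\eta_0$, fixed in Lemma~\ref{lem:local}. Let
\[
S(x)=\nabla\log p_{\eta_0}(x),\qquad H=P_0SS^T,\qquad V(x)=\big(1,\ S(x),\ \nabla^2\log p_{\eta_0}(x)\big),
\]
with $V(x)$ regarded as a vector.

Two quantities determine the optimal size. The first describes how strongly the prior discourages small scales. For $t,s\geq0$, let
\[
\Lambda(t)=\log\int\min\{\sigma,1\}^{1-t}g(\sigma)\,d\sigma,\qquad W(s)=\sup\{t:\Lambda(t)\leq s\}.
\]
Informally, a component that collapses onto a point of weight $t$ multiplies the posterior mass by $e^{\Lambda(t)}$. The function $\Lambda$ is convex and nondecreasing, and it may take the value $\infty$. It has $\Lambda(1)=0$, and $\Lambda(t)/t\to\infty$ because $g>0$. Hence $W$ is finite, concave and nondecreasing, and
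\begin{equation}\label{eq:W}
W(0)=1<\lim_{s\to\infty}W(s),\qquad W(s)=o(s),\qquad W(\lambda s)\leq\lambda W(s)\quad\text{for }\lambda\geq1.
\end{equation}
It follows that $s\mapsto s/W(s)$ is an increasing bijection of $(0,\infty)$. Its inverse is denoted by $\Gamma$ and satisfies $\Gamma(M)\geq M$.

The second quantity is the log-likelihood lost, per unit weight, for each component that collapses. It depends on how the coreset distributes its weight. Let $\cM_i$ be the set of Gaussian mixture densities with at most $i$ components.

\begin{definition}
A probability distribution $Q$ with density $q$ is \emph{admissible} if
\begin{itemize}
\item[(Q1)] $q/p_0$ is bounded above and bounded away from zero;
\item[(Q2)] $QV=P_0V$;
\item[(Q3)] $\inf_{\theta\notin U}Q\log(p_0/p_\theta)>0$ for every neighbourhood $U$ of $\theta_0$.
\end{itemize}
Define
\[
\Delta(Q)=\min_{1\leq j<K}\ \frac1j\inf_{p\in\cM_{K-j}}Q\log\frac{p_0}{p},\qquad \Delta=\sup_{Q\text{ admissible}}\Delta(Q),\qquad M_N^\star=\frac N{W(\Delta N)}.
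\]
\end{definition}

The constant $\Delta$ does not depend on the prior. When $K=2$, $\Delta(P_0)$ is the KL divergence from $P_0$ to the Gaussian with the same mean and variance. The next result confirms that the full posterior behaves in the usual way for every prior considered here.

\begin{proposition}\label{prop:regular}
The distribution $P_0$ is admissible, and $0<\Delta(P_0)\leq\Delta<\infty$. The posterior is proper w.h.p., and
\begin{equation}\label{eq:conc}
\pi(\eta)\leq O_p(1)N^{d/2}e^{-cN\|\eta-\eta_0\|^2}\ \text{ uniformly on }B,\qquad \pi(B^c)=O_p(e^{-cN}).
\end{equation}
If the prior density is twice differentiable near $\eta_0$, conditions (A1--5) of \cite[Sec.~4]{Campbell24} hold.
\end{proposition}

\section{Lower bounds on approximation error}

The lower bounds rest on a conflict between two requirements. To be as concentrated as $\pi$, a coreset posterior needs total weight of order $N$. To keep its mass near $\theta_0$, it must avoid placing too much weight on any one point. Lemma~\ref{lem:density} turns this conflict into a deterministic inequality that does not involve the data.

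\begin{lemma}[Density Bound]\label{lem:density}
There is a constant $C$ such that, for every $M\geq1$ and every pseudocoreset of size at most $M$ with $Z(w)<\infty$,
\[
\sup_{\eta\in B}\pi_w(\eta)\leq C\,\Gamma(CM)^{d/2}.
\]
\end{lemma}

Thus $M$ points can be at most as informative about $\theta_0$ as roughly $\Gamma(CM)$ observations, however they are placed and weighted. Comparing with \eqref{eq:conc} gives a lower bound at every size.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, simultaneously for all $M\geq1$ and all pseudocoresets of size at most $M$,
\[
\KLmin(w)\geq\frac d2\log\frac N{\Gamma(CM)}-O_p(1),\qquad \KL(\pi_w\|\pi)\geq\frac N{C\,\Gamma(CM)}-O_p(1),
\]
where the $O_p(1)$ terms depend only on the data. If $M=o(M_N^\star)$, then $\KLmin(w)\to\infty$ and $\TV(\pi,\pi_w)\to1$ in probability, uniformly over these pseudocoresets.
\end{theorem}

Theorem~\ref{thm:lower} gives the order of the necessary size. For vanishing error, the leading constant can be found as well.

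\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1)$ there is $c_\eps>0$ such that, w.h.p., every pseudocoreset of size at most $(1-\eps)M_N^\star$ has $\TV(\pi,\pi_w)\geq c_\eps$, and hence $\KLmin(w)\geq2c_\eps^2$.
\end{theorem}

The proof uses the fact that Gaussian mixtures are closed under exponential tilting. In the tilting direction every point has the same curvature, so an accurate pseudocoreset must have $\bar w/N\to1$. Its $j$ heaviest points then have average weight at least about $N/M$. Collapsing $j$ components onto them gains at least about $j\Lambda(N/M)$ in log mass, and for some $j$ this costs no more than about $j\Delta N$. Balancing gain and cost gives $M_N^\star$.

\section{Lower bound applications}

\subsection{Minimum coreset size for common priors}

Only the behaviour of $g$ near zero affects the asymptotics of $M_N^\star$.

\begin{corollary}\label{cor:priors}
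Let $r,v,\kappa>0$ and $0<\rho<1$. The quantities $M_N^\star$ and $\Gamma(M)$ have the following asymptotics.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Prior on the scale & $M_N^\star$ & $\Gamma(M)$\\
\hline
$g(\sigma)=\Theta(\sigma^{r-1})$ as $\sigma\to0$ & $\sim N/(1+r)$ & $\sim(1+r)M$\\
$\log\sigma\sim\mathcal N(m,v^2)$ & $\sim v\sqrt{N/(2\Delta)}$ & $\sim2M^2/v^2$\\
$\sigma^2$ inverse-gamma, any hyperparameters & $\sim(\log N)/(2\Delta)$ & $e^{(2+o(1))M}$\\
$l=\log\sigma$ has density $\propto\exp(-|l|^{1/\rho})$ & $\Theta(N^\rho)$ & $\Theta(M^{1/\rho})$\\
$l=\log\sigma$ has density $\propto\exp(-e^{|l|^{1/\kappa}})$ & $\sim(\log N)^\kappa/\Delta$ & $e^{(1+o(1))M^{1/\kappa}}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The half-Cauchy, half-normal and exponential priors have $r=1$, so $M_N^\star\sim N/2$. For these priors and $M=o(N)$, Theorem~\ref{thm:lower} gives $\KL(\pi_w\|\pi)=\Omega_p(N/M)$ and $\KLmin(w)=\Omega_p(\log(N/M))$ for every construction. The same two rates appear in \cite[Cors.~4.1--4.2]{Campbell24} as limitations specific to importance weighting. Under an inverse-gamma prior every coreset posterior is proper, yet
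\[
\KLmin(w)\geq\frac d2\log N-CM-O_p(1).
\]
All the priors in the table lead to the same Gaussian limit for $\pi$. The optimal coreset size therefore cannot be read off from the asymptotic shape of the posterior.

\subsection{Growth of the subexponentiality constant}

Let $\beta_N\in[0,\infty]$ be the infimum of those $\beta>0$ for which the $N$ log-likelihood terms are $\beta\,\mathrm{Cov}_\pi$-subexponential in the sense of \cite[Def.~5.2]{Campbell24}. This means that every linear combination $f$ of the terms with $\beta\Var_\pi f\leq1$ satisfies $\log\pi(e^{f-\pi f})\leq\beta\Var_\pi f$. For such a $\beta$, \cite[Thm.~5.3]{Campbell24} states that every coreset obeys
\begin{equation}\label{eq:campbell}
4\beta\Var_\pi(\ell_w-\ell)\leq1\quad\Longrightarrow\quad\KLmax(w)\leq4\beta\Var_\pi(\ell_w-\ell).
\end{equation}
The polylogarithmic guarantee \cite[Cor.~6.1]{Campbell24} assumes that a single $\beta$ works w.h.p.\ as $N\to\infty$.

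\begin{corollary}\label{cor:beta}
For each integer $k\geq1$ there are coresets of size at most $\binom{d+k}{k}$ with
\[
\Var_\pi(\ell_w-\ell)=O_p(N^{1-k})\qquad\text{and}\qquad\TV(\pi,\pi_w)\to1\text{ in probability}.
\]
Consequently $\beta_N/N^\alpha\to\infty$ in probability for every $\alpha>0$.
\end{corollary}

This explains why our lower bounds are consistent with that guarantee. It also shows that conditions (A1--5) imply no polynomial bound on $\beta_N$, which addresses the first question in the conclusion of \cite{Campbell24}. Finally, a polynomially small value of the Hilbert coreset objective \cite{Hilbert} does not certify an accurate posterior, even when the objective is the variance under the exact posterior.

\section{Upper bounds on approximation error}

This section shows that the collapse of components is the only obstruction at first order. The coresets are random subsamples with nearly equal weights, adjusted slightly so that the gradients of $\ell_w$ and $\ell$ agree at $\eta_0$.

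\begin{theorem}\label{thm:upper}
Let $Q$ be admissible and $\eps>0$. Suppose that the deterministic sequence $M$ satisfies
\[
M\geq(1+\eps)\frac N{W(\Delta(Q)N)}\qquad\text{and}\qquad\frac MN\sup_x\frac{q(x)}{p_0(x)}\leq1.
\]
Retain each $X_n$ independently with probability $Mq(X_n)/(Np_0(X_n))$. Then $(1+o_p(1))M$ points are retained, and they can be weighted so that $\KLmax(w)\to0$ in probability.
\end{theorem}

Below the threshold, collapse can be prevented by lowering the total weight. This matches both bounds of Theorem~\ref{thm:lower}, apart from the values of the unspecified constants.

\begin{theorem}\label{thm:tradeoff}
There is $c>0$ such that, for every deterministic sequence of integers $M\to\infty$ with $M\leq N$, the points $X_1,\dots,X_M$ can be weighted so that
\[
\KL(\pi\|\pi_w)\leq\frac d2\log^+\frac N{\Gamma(cM)}+O_p(1),\qquad\KL(\pi_w\|\pi)=O_p\Big(1+\frac N{\Gamma(cM)}\Big).
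\]
\end{theorem}

Neither theorem needs a subexponentiality or alignment condition.

\section{Upper bound application: optimality of subsample-optimize coresets}

Algorithm~\ref{alg} is a version of the subsample-optimize method \cite{Chen22,Naik22,Jankowiak22}. It differs from \cite[Alg.~3]{Campbell24} in that points are included independently and the objective controls both divergences.

\begin{algorithm}[h]
\caption{Subsample-optimize with inclusion probabilities $(r_n)_{n=1}^N$}\label{alg}
\begin{algorithmic}
\State Retain each $X_n$ independently with probability $r_n$
\State Minimize $\KLmax(w)$, to within $1/N$, over nonnegative weights on the retained points
\State \Return the retained points and their weights
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:main}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] With suitable inclusion probabilities, Algorithm~\ref{alg} returns w.h.p.\ at most $(1+\eps)M_N^\star$ points, and $\KLmax(w)=o_p(1)$.
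\item[(b)] No pseudocoresets of size at most $(1-\eps)M_N^\star$ have $\KLmin(w)=o_p(1)$, and none of size $o(M_N^\star)$ have $\KLmin(w)=O_p(1)$.
\item[(c)] Uniform inclusion probabilities achieve (a) if $W$ is bounded. In general, they achieve it with the size multiplied by at most $\Delta/\Delta(P_0)$.
\end{itemize}
\end{corollary}

So neither careful selection of the points nor the use of synthetic points can improve on uniform subsampling by more than a constant factor in these models.

\section{Conclusions}

This article determined the optimal size of Bayesian coresets for finite Gaussian mixtures to first order. With the likelihood and data distribution held fixed, the prior on the scales moves this size from a power of $\log N$ to a constant fraction of $N$. Any general guarantee of small coresets must therefore use information about the prior and likelihood far from the point of concentration.

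The results concern existence: they do not bound the cost of optimizing the weights, and the inclusion probabilities that attain the optimal constant may depend on $p_0$. It remains to evaluate $\Delta$ in closed form for specific mixtures. It also remains to treat multivariate mixtures with full covariances, where a component can collapse onto the affine span of several points.

\begin{thebibliography}{99}\small
\bibitem{Huggins16} J.~Huggins, T.~Campbell, and T.~Broderick. Coresets for scalable Bayesian logistic regression. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{Hilbert} T.~Campbell and T.~Broderick. Automated scalable Bayesian inference via Hilbert coresets. \emph{Journal of Machine Learning Research}, 20(15):1--38, 2019.
\bibitem{GIGA} T.~Campbell and T.~Broderick. Bayesian coreset construction via greedy iterative geodesic ascent. In \emph{International Conference on Machine Learning}, 2018.
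\bibitem{SparseVI} T.~Campbell and B.~Beronov. Sparse variational inference: Bayesian coresets from scratch. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{Chen22} N.~Chen, Z.~Xu, and T.~Campbell. Bayesian inference via sparse Hamiltonian flows. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{Naik22} C.~Naik, J.~Rousseau, and T.~Campbell. Fast Bayesian coresets via subsampling and quasi-Newton refinement. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{Jankowiak22} M.~Jankowiak and D.~Phan. Surrogate likelihoods for variational annealed importance sampling. In \emph{International Conference on Machine Learning}, 2022.
\bibitem{Campbell24} T.~Campbell. General bounds on the quality of Bayesian coresets. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2405.11780.
\bibitem{Pseudo} D.~Manousakas, Z.~Xu, C.~Mascolo, and T.~Campbell. Bayesian pseudocoresets. In \emph{Advances in Neural Information Processing Systems}, 2020.
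\bibitem{Munteanu18} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~Woodruff. On coresets for logistic regression. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{Ding26} Z.~Ding, K.~Ickstadt, N.~Klein, A.~Munteanu, and S.~Omlor. Scalable learning of multivariate distributions via coresets. arXiv:2603.19792, 2026.
\bibitem{KW56} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics}, 27:887--906, 1956.
\bibitem{Day69} N.~Day. Estimating the components of a mixture of normal distributions. \emph{Biometrika}, 56:463--474, 1969.
\bibitem{FS98} C.~Fern\'andez and M.~Steel. On the dangers of modelling through continuous distributions: a Bayesian perspective. In \emph{Bayesian Statistics 6}. Oxford University Press, 1998.
\bibitem{Lucic18} M.~Lucic, M.~Faulkner, A.~Krause, and D.~Feldman. Training Gaussian mixture models at scale via coresets. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1703.08110.
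\bibitem{CTZ08} J.~Chen, X.~Tan, and R.~Zhang. Inference for normal mixtures in mean and variance. \emph{Statistica Sinica}, 18:443--465, 2008.
\bibitem{CT09} J.~Chen and X.~Tan. Inference for multivariate normal mixtures. \emph{Journal of Multivariate Analysis}, 100, 2009. arXiv:0805.3906.
\bibitem{DS92} J.-C.~Deville and C.-E.~S\"arndal. Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382, 1992.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use the following elementary fact twice. If a sum of polynomial multiples of distinct Gaussian densities vanishes identically, then every polynomial is zero. Otherwise one term would dominate the rest as $x\to+\infty$.

\begin{lemma}\label{lem:local}
We have $P_0S=0$ and $H=-P_0\nabla^2\log p_{\eta_0}\succ0$. There is a closed ball $B$ centred at $\eta_0$ such that the concentric ball $2B$ of twice the radius is disjoint from its relabellings, and the following hold.
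\begin{itemize}
\item[(a)] Each $\eta$-derivative of $\log p_\eta(x)$ of order at least 2 is bounded on $\R\times2B$. Each entry of $S$ is a polynomial of degree at most 2 plus a bounded continuous function.
\item[(b)] For $x\in\R$ and $\eta\in B$, $\|\nabla^2\log p_\eta(x)-\nabla^2\log p_{\eta_0}(x)\|\leq\lambda_{\min}(H)/4$.
\item[(c)] There are $v_1,v_2\in\R^d$ with $v_i^TS(x)=x^i-P_0x^i$ and $v_1^T\nabla^2\log p_\eta(x)v_1=-\Var_{p_\eta}(X)$ for all $x$ and $\eta$.
\item[(d)] For every pseudocoreset and every $\eta\in B$, $Z(w)\geq c(1+\bar w)^{-d/2}e^{\ell_w(\eta)}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:natural},
\[
\log p_\eta(x)=\eta_{K1}x+\eta_{K2}x^2-A(\eta)+\log\Big(1+\sum_{k<K}e^{z_k(x,\eta)}\Big),
\]
where $z_k$ is quadratic in $x$ and linear in $\eta$. Since the $K$th scale is strictly the largest, the leading coefficient of each $z_k$ is at most $-c$ near $\eta_0$. There, every $\eta$-derivative of the last term is $O(e^{-cx^2/2})$ uniformly. This gives (a), and (b) follows on shrinking $B$.

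The identities for $P_0S$ and $H$ follow by differentiating under the integral. If $v^TS\equiv0$, the elementary fact gives $v_{k1}=v_{k2}=0$ and $v_{k0}=v^T\nabla A(\eta_0)$ for every $k$. Since $v_{K0}=0$, we get $v=0$, so $H\succ0$.

For (c), let $v_i$ be the direction that increases all of $\eta_{1i},\dots,\eta_{Ki}$ at unit rate. Then $p_{\eta+tv_i}(x)\propto p_\eta(x)e^{tx^i}$, and we differentiate in $t$.

For (d), consider the ball centred at $\eta$ whose radius is $(1+\bar w)^{-1/2}$ times that of $B$. The linear term of the Taylor expansion of $\ell_w$ averages to zero over this ball. By (a), the average of $\ell_w$ is therefore at least $\ell_w(\eta)-C$. The prior density is bounded below on $2B$, and Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:compact}
(i) Every sequence $p_n\in\cM_i$, written with $i$ positive weights, has a subsequence that converges almost everywhere to a limit $p_\infty$, in one of two ways:
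\begin{itemize}
\item[(I)] all parameters converge, to positive weights, finite means and positive finite scales;
\item[(II)] $p_\infty$ is a nonnegative combination of at most $i-1$ Gaussian densities, with total mass at most 1.
\end{itemize}
If $q_n\to q$ in $L^1$ are uniformly bounded probability densities and $0\leq\zeta_n\to0$, then along this subsequence $\limsup Q_n\log(p_n+\zeta_n)\leq Q\log p_\infty$.

(ii) If $Q$ is admissible, then
\[
\lim_{\zeta\downarrow0}\sup_{p\in\cM_i}Q\log(p+\zeta)=\sup_{p\in\cM_i}Q\log p,\qquad\lim_{\zeta\downarrow0}\sup_{\theta\notin B}Q\log(p_\theta+\zeta)<Q\log p_0.
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which all parameters converge in $[-\infty,\infty]$. A term $a\phi_{\mu,\sigma}$ with $a\to0$, $|\mu|\to\infty$, $\sigma\to0$ or $\sigma\to\infty$ tends to zero at all but at most one point. This gives the dichotomy. Let $\log_T$ be the logarithm truncated to $[-T,T]$. Since $\log y\leq\log_Ty+ye^{-T}$,
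\[
Q_n\log(p_n+\zeta_n)\leq Q_n\log_T(p_n+\zeta_n)+e^{-T}(\|q_n\|_\infty+\zeta_n).
\]
The first term on the right converges to $Q\log_Tp_\infty$. As $p_\infty$ is bounded, letting $T\to\infty$ proves (i).

For (ii), apply (i) to near-maximizers with $q_n=q$ and $\zeta_n\downarrow0$. The limit is always dominated by a member of $\cM_i$, which proves the first claim. In the second claim, the limit is dominated by some $p_\theta$ with $\theta$ outside the interior of $B$; in case (II), take $\theta$ with two equal components. Now use (Q3).
\end{proof}

The next lemma is the main step in the upper bounds, and it also covers the full posterior. Define
\[
G(\theta)=1+\sup_x\frac{|\log p_\theta(x)|}{1+x^2}.
\]

\begin{lemma}\label{lem:tail}
Let $Q$ be admissible, $0<\delta<\Delta(Q)$ and $0<\gamma<1$. Let $Y_1,Y_2,\dots$ be i.i.d.\ from $Q$. Let $N'\to\infty$ be deterministic, and let the integer $M\leq N'$ be independent of $(Y_m)$ and tend to infinity in probability. Give $Y_1,\dots,Y_M$ arbitrary random weights, and suppose that
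\begin{equation}\label{eq:hyp}
\max_m\Big|\frac{Mw_m}{N'}-1\Big|=o_p(1),\qquad\Lambda\Big((1+2\gamma)\frac{N'}M\Big)\leq\delta N'\quad\text{w.h.p.}
\end{equation}
Then, for some $c>0$,
\[
\int_{B^c}G^2e^{\ell_w-\ell_w(\eta_0)}d\pi_0=O_p(e^{-cN'}).
\]
\end{lemma}

\begin{proof}
Put $t=(1+\gamma)N'/M\geq1$. We work on the event, which holds w.h.p., that $M>K$ and $1/2\leq w_m\leq t$ for all $m$.

\emph{Step 1: absorbing $G$.} Let $T=\log K+\max_{m\leq K+1}\log^-p_\theta(Y_m)$. Among $Y_1,\dots,Y_{K+1}$, there are two points $y\neq y'$ at which the same term $f=a_k\phi_{\mu_k,\sigma_k}$ is largest, so $f\geq e^{-T}$ at both. Hence $(y-\mu_k)^2/(2\sigma_k^2)\leq T+1/\sigma_k$, and likewise for $y'$. This gives $(y-y')^2/(8\sigma_k^2)\leq T+1/\sigma_k$, so that $\sigma_k^{-2}\leq O_p(1)(1+T)$. In this step the $O_p(1)$ factors are random only through $Y_1,\dots,Y_{K+1}$ and do not depend on $\theta$. For every $x$,
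\[
\log p_\theta(x)\geq\log f(y)-\frac{(x-y)^2+(y-\mu_k)^2}{\sigma_k^2}\geq-O_p(1)(1+T)(1+x^2).
\]
Also $\log p_\theta\leq\max_k\log^+(1/\sigma_k)$. Therefore $G^2\leq O_p(1)(1+T)^2\prod_k\min\{\sigma_k,1\}^{-\gamma}$. For fixed $\zeta\in(0,1)$, the quantity $(1+\log^-p)^2(p/(p+\zeta))^w$ is bounded over $p>0$ and $w\geq1/2$. So
\begin{equation}\label{eq:absorb}
G^2e^{\ell_w}\leq O_p(1)\prod_k\min\{\sigma_k,1\}^{-\gamma}\prod_m(p_\theta(Y_m)+\zeta)^{w_m}.
\end{equation}

\emph{Step 2: separating the narrow components.} For $0\leq j\leq K$, let $b_j=\sup_pQ\log(p+2\zeta)$. Here $p$ ranges over $\{p_\theta:\theta\notin B\}$ if $j=0$, over $\cM_{K-j}$ if $0<j<K$, and $p=0$ if $j=K$. By Lemma~\ref{lem:compact}(ii) and $\delta<\Delta(Q)$, we can fix $\zeta$ and $c_1>0$ so that
\begin{equation}\label{eq:gap}
b_j+j\delta\leq Q\log p_0-c_1,\qquad0\leq j\leq K.
\end{equation}
Let $\tau\in(0,1)$ be a small constant, chosen in Step 3. Split $B^c$ according to the set $J=\{k:\sigma_k<\tau\}$, and put $j=|J|$. Let $\tilde p$ be the renormalized mixture of the components outside $J$, with $\tilde p=0$ if $j=K$. Then
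\[
p_\theta+\zeta\leq(\tilde p+2\zeta)\prod_{k\in J}\max\{1,\phi_{\mu_k,\sigma_k}/\zeta\}.
\]
The functions $\log(\tilde p+2\zeta)$ are uniformly bounded and uniformly Lipschitz, so they obey a uniform law of large numbers. With \eqref{eq:hyp}, this gives
\[
\sum_mw_m\log(\tilde p(Y_m)+2\zeta)\leq N'b_j+o_p(N')
\]
uniformly in $\theta$. By prior independence, the integral of \eqref{eq:absorb} over the region indexed by $J$ is at most $e^{N'b_j+o_p(N')}I^j$, where
\[
I=\int_0^\tau\!\!\int_\R\sigma^{-\gamma}\prod_m\max\{1,\phi_{\mu,\sigma}(Y_m)/\zeta\}^{t}\,h(\mu)g(\sigma)\,d\mu\,d\sigma.
\]

\emph{Step 3: one narrow component.} Take $\tau$ small enough that $\phi_{\mu,\sigma}(y)\leq\zeta$ whenever $\sigma<\tau$ and $|y-\mu|>\sqrt\sigma$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every interval of any length $l$ contains at most $M(\|q\|_\infty l+M^{-1/3})$ of the points. By a union bound over pairs, w.h.p.\ all the points are more than $2M^{-3}$ apart.

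If $M^{-6}\leq\sigma<\tau$, then $M^{-1/3}\leq\sigma^{1/18}$. The logarithm of the product in $I$ is then at most
\[
2N'\big(2\|q\|_\infty\sigma^{1/2}+\sigma^{1/18}\big)\log\frac1{\zeta\sigma}\leq\delta N',
\]
provided $\tau$ is small enough. This range contributes at most $M^6e^{\delta N'}$ to $I$.

If $\sigma<M^{-6}$, at most one factor of the product exceeds 1. Since $\int\phi_{\mu,\sigma}(y)^td\mu\leq\sigma^{1-t}$, the integral of the product against $h$ is at most
\[
1+M\|h\|_\infty\zeta^{-t}\sigma^{1-t}\leq CM\zeta^{-t}\sigma^{1-t}.
\]
This range contributes at most $CM\zeta^{-t}e^{\Lambda(t+\gamma)}$. Now $t+\gamma\leq(1+2\gamma)N'/M$, $t=o_p(N')$ and $M\leq N'$. So \eqref{eq:hyp} gives $I\leq e^{\delta N'+o_p(N')}$.

Finally, $\ell_w(\eta_0)=N'Q\log p_0+o_p(N')$. Summing over $J$ and applying \eqref{eq:gap} bounds the integral in the statement by $e^{-c_1N'+o_p(N')}$.
\end{proof}

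Write $\varphi_N$ for the density of $\mathcal N(0,(NH)^{-1})$.

\begin{lemma}\label{lem:laplace}
In the setting of Lemma~\ref{lem:tail}, suppose also that $\nabla\ell_w(\eta_0)=O_p(\sqrt{N'})$. Then
\begin{gather*}
\log Z(w)=\ell_w(\eta_0)-\tfrac d2\log N'+O_p(1),\qquad\int_{B^c}G^2d\pi_w=O_p(e^{-cN'}),\\
\pi_w(\eta)\leq O_p(1)(N')^{d/2}e^{-cN'\|\eta-\eta_0\|^2}\quad\text{uniformly on }B.
\end{gather*}
Moreover, $\int_B|\pi_w(\eta)-\varphi_{N'}(\eta-\hat\eta)|d\eta=o_p(1)$, where $\hat\eta=\eta_0+(N'H)^{-1}\nabla\ell_w(\eta_0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyp}, (Q2) and the law of large numbers, $\bar w/N'\to1$ and $\nabla^2\ell_w(\eta_0)/N'\to-H$ in probability. By Lemma~\ref{lem:local}(b), $\nabla^2\ell_w\preceq-N'H/2$ on $B$ w.h.p. Hence
\[
\ell_w(\eta)-\ell_w(\eta_0)\leq O_p(1)-cN'\|\eta-\eta_0\|^2\qquad\text{on }B.
\]
Together with Lemmas~\ref{lem:local}(d) and~\ref{lem:tail}, this proves the first three claims. By Lemma~\ref{lem:local}(a),
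\[
\ell_w(\eta_0+u/\sqrt{N'})-\ell_w(\eta_0)=u^T\nabla\ell_w(\eta_0)/\sqrt{N'}-\tfrac12u^THu+o_p(1)
\]
uniformly for $u$ in bounded sets. The prior density is continuous at $\eta_0$, and the bounds just proved make the mass at large $u$ negligible. The last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Only (Q3) needs checking for $P_0$. Suppose that $P_0\log(p_0/p_{\theta_n})\to0$ with $\theta_n\notin U$. The limit in Lemma~\ref{lem:compact}(i) has mass at most 1 and satisfies $P_0\log p_\infty\geq P_0\log p_0$, so $p_\infty=p_0$. By the elementary fact, case (I) holds and the limiting parameter is $\theta_0$. This is a contradiction.

Members of $\cM_{K-1}$ have parameters outside $B$, so $\Delta(P_0)>0$. Every admissible $Q$ has $Qx^2=P_0x^2$ by Lemma~\ref{lem:local}(c). Testing with $p=\phi_{0,1}$ and using that $p_0$ is bounded gives $\Delta<\infty$.

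Next take $Q=P_0$, $M=N'=N$ and $w_m=1$. By Assumption~\ref{assum}, $\Lambda(1+2\gamma)<\infty$ for small $\gamma$, so \eqref{eq:hyp} holds. Also $\nabla\ell(\eta_0)=O_p(\sqrt N)$. Thus \emph{all conclusions of Lemma~\ref{lem:laplace} hold for $\pi$}, including \eqref{eq:conc}.

Finally, extend $\eta$ beyond $B$ by any measurable choice of labels. The information identity (A1), the moment conditions (A2) and the Lipschitz condition (A3) on the Hessian follow from Lemma~\ref{lem:local}. Condition (A4) is the assumed smoothness and positivity of the prior. The concentration condition (A5) follows from \eqref{eq:conc}.
\end{proof}

The lower bounds use the following estimate for a collapsing component. For $t\geq0$, we have $\int_0^1\sigma^{1-t}g\geq\int_0^1\sigma g>0$ and $e^{\Lambda(t)}\leq1+\int_0^1\sigma^{1-t}g$. Since $h$ is bounded below on compact sets, for each $R$ there is $c_R>0$ with
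\begin{equation}\label{eq:spike}
\int_0^1\!\!\int_{|\mu-y|\leq\sigma}\sigma^{-t}h(\mu)g(\sigma)\,d\mu\,d\sigma\geq c_Re^{\Lambda(t)},\qquad|y|\leq R,\ t\geq0.
\end{equation}
On the region of integration, $\phi_{\mu,\sigma}(y)\geq1/(5\sigma)$.

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Fix $\eta\in B$, and let $\bar\sigma$ be the largest scale occurring in $B$. The event
\[
E=\{a_1,a_2\geq1/(2K),\ |\mu_2|\leq1,\ 2\bar\sigma\leq\sigma_2\leq3\bar\sigma\}
\]
has positive prior probability and does not involve $(\mu_1,\sigma_1)$. The second component alone gives
\[
p_\theta(x)\geq e^{c_1x^2-C_1}p_\eta(x),\qquad x\in\R,\ \theta\in E,
\]
with positive constants that do not depend on $\eta$. Define $R$ by $c_1R^2=2C_1$. If at least half of the weight lies outside $[-R,R]$, then $\ell_w\geq\ell_w(\eta)$ on $E$, and so $\pi_w(\eta)\leq C$.

Otherwise some point of $[-R,R]$, say $y_1$, has weight $w_1\geq\bar w/(2M)$. Restrict $E$ further to $\sigma_1\leq1$ and $|\mu_1-y_1|\leq\sigma_1$, where $p_\theta(y_1)\geq cp_\eta(y_1)/\sigma_1$. By \eqref{eq:spike}, for some $C_2\geq1$,
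\[
Z(w)\geq c\exp\big(\ell_w(\eta)-C_2\bar w+\Lambda(w_1)\big).
\]
If $w_1>W(C_2\bar w)$, then $\Lambda(w_1)>C_2\bar w$, and again $\pi_w(\eta)\leq C$. If not, \eqref{eq:W} gives $\bar w/(2M)\leq C_2W(\bar w)$, that is, $\bar w\leq\Gamma(2C_2M)$. Lemma~\ref{lem:local}(d) then gives $\pi_w(\eta)\leq C(1+\Gamma(2C_2M))^{d/2}$. Since $\Gamma(2C_2M)\geq1$, the stated bound holds in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $Z(w)<\infty$. Write $\Gamma_0=\Gamma(CM)\geq1$, with $C\geq1$ from Lemma~\ref{lem:density}. As in \cite[Lem.~3.1]{Campbell24}, split the Hellinger affinity at $B$ and apply the Cauchy--Schwarz inequality on $B^c$. By \eqref{eq:conc},
\[
\int\sqrt{\pi\pi_w}\leq C\Gamma_0^{d/4}\int_B\sqrt\pi+\sqrt{\pi(B^c)}\leq O_p(1)(\Gamma_0/N)^{d/4}.
\]
By Jensen's inequality, both divergences are at least $-2\log\int\sqrt{\pi\pi_w}$. This proves the first bound.

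Let $U\subseteq B$ be the ball of radius $c\Gamma_0^{-1/2}$ around $\eta_0$. For small $c$, Lemma~\ref{lem:density} gives $\pi_w(U)\leq1/2$, while \eqref{eq:conc} gives $\pi(U^c)\leq O_p(1)e^{-c'N/\Gamma_0}$. The data processing inequality gives
\[
\KL(\pi_w\|\pi)\geq-\tfrac12\log\pi(U^c)-\log2,
\]
which proves the second bound.

If $M=o(M_N^\star)$, then $M=o(N/W(N))$ by \eqref{eq:W}. For each $\zeta\in(0,1)$, eventually $CM\leq\zeta N/W(\zeta N)$, that is, $\Gamma_0\leq\zeta N$. So $\Gamma_0=o(N)$. The last claim follows because $1-\TV(\pi,\pi_w)\leq\int\sqrt{\pi\pi_w}$.
\end{proof}

To prove Theorem~\ref{thm:sharp}, we take a limit of normalized weight measures. The limit need not be admissible, and part of its second moment can escape to infinity. The next lemma shows that such limits cannot improve on $\Delta$.

Let $\cC$ be the space of continuous $f:\R\to\R$ for which $f(x)/x^2$ has a finite limit as $|x|\to\infty$, with norm $\sup_x|f(x)|/(1+x^2)$. It is isometric to the space of continuous functions on the one-point compactification of $\R$. So bounded sequences of positive functionals have weak-$*$ convergent subsequences, and each positive functional has the form
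\[
\cL f=\nu f+b\lim_{|x|\to\infty}f(x)/x^2,
\]
where $b\geq0$ and $\nu$ is a measure with $\nu(1+x^2)<\infty$. The entries of $V$ belong to $\cC$ by Lemma~\ref{lem:local}(a). So does $\log p$ for any Gaussian mixture $p$, with limit $-1/(2\max_k\sigma_k^2)$. Moreover, $\log p$ is norm-continuous in the parameters, because $|\log\sum_kf_k-\log\sum_kf_k'|\leq\max_k|\log f_k-\log f_k'|$.

\begin{lemma}\label{lem:relax}
Let $\cL$ be a positive functional on $\cC$ with $\cL V=P_0V$, and let $\delta>0$. If $\cL\log(p_0/p)\geq j\delta$ for all $0\leq j<K$ and $p\in\cM_{K-j}$, then $\delta\leq\Delta$.
\end{lemma}

\begin{proof}
Since $\cL1=1$, $\nu$ is a probability measure. Write $F_i(\cL)=\sup_{p\in\cM_i}\cL\log p$.

\emph{Step 1: smoothing.} For $\rho>0$, let $\cL_\rho f$ be the average of $\cL f(\cdot+z)$ over $z\in[-\rho,\rho]$. This functional has the same $b$, and its measure $\nu_\rho$ has a bounded density. Since $\cM_i$ is closed under translation, $F_i(\cL_\rho)\leq F_i(\cL)$. By dominated convergence, $\cL_\rho f\to\cL f$ as $\rho\to0$ for every $f\in\cC$.

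\emph{Step 2: truncation.} Fix $\rho$. For large $n$, define the probability measure
\[
R_n=(1-b/n^2)\,\nu_\rho(\,\cdot\mid[-n,n])+(b/n^2)\,\mathrm{Unif}[n,n+1].
\]
These measures have compact support, and their densities are uniformly bounded and converge in $L^1$ to that of $\nu_\rho$. Also $R_nf\to\cL_\rho f$ for every $f\in\cC$.

We claim that $\limsup_nF_i(R_n)\leq F_i(\cL_\rho)$. Apply Lemma~\ref{lem:compact}(i) to near-maximizers $p_n$ along a subsequence attaining the upper limit. In case (I), $\log p_n\to\log p_\infty$ in $\cC$, so $R_n\log p_n\to\cL_\rho\log p_\infty\leq F_i(\cL_\rho)$. In case (II), the upper limit is at most $\nu_\rho\log p_\infty$, which is $-\infty$ if $p_\infty=0$. If $p_\infty\neq0$, let $\bar p\geq p_\infty$ be its normalization. Then $p=(1-\zeta)\bar p+\zeta\phi_{0,1/\zeta}$ lies in $\cM_i$, and
\[
F_i(\cL_\rho)\geq\cL_\rho\log p\geq\nu_\rho\log p_\infty+\log(1-\zeta)-b\zeta^2/2.
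\]
Letting $\zeta\to0$ proves the claim.

A diagonal choice of $\rho$ and $n$ now gives probability measures, again denoted $R_n$, each with a bounded compactly supported density, such that
\begin{equation}\label{eq:Rn}
R_nV\to P_0V,\qquad\inf_{p\in\cM_{K-j}}R_n\log(p_0/p)\geq j\delta-o(1),\quad0\leq j<K.
\end{equation}

\emph{Step 3: restoring admissibility.} Fix $\zeta\in(0,1)$. The range of the matrix $\Sigma=P_0(VV^T/\|V\|)$ is the span of $\{V(x):x\in\R\}$, which contains $P_0V-R_nV$. So there are vectors $\lambda_n\to0$ with $\zeta\Sigma\lambda_n=(1-\zeta)(P_0V-R_nV)$. Put
\[
q_n=(1-\zeta)r_n+\zeta p_0\big(1+\lambda_n^TV/\|V\|\big).
\]
Then $Q_nV=P_0V$, so $Q_n$ has mass 1 and satisfies (Q2). For large $n$ it also satisfies (Q1). Every density $p$ has $P_0\log^-(p_0/p)\leq1$, and hence $P_0|\log(p_0/p)|\leq\KL(p_0\|p)+2$. With \eqref{eq:Rn}, this gives
\[
Q_n\log(p_0/p)\geq(1-\zeta)j\delta+\frac\zeta2\KL(p_0\|p)-o(1),\qquad\text{uniformly in }p\in\cM_{K-j}.
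\]
Take $j=0$. Since $P_0$ is admissible, $\inf_{\theta\notin B}Q_n\log(p_0/p_\theta)>0$ for large $n$. On $B$, the function $\eta\mapsto Q_n\log p_\eta$ has zero gradient at $\eta_0$ and Hessian at most $-H/2$, by (Q2) and Lemma~\ref{lem:local}(b). Thus (Q3) holds and $Q_n$ is admissible. The cases $j\geq1$ now give $\Delta\geq\Delta(Q_n)\geq(1-\zeta)\delta-o(1)$. Let $n\to\infty$ and then $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $M=\lfloor(1-\eps)M_N^\star\rfloor$, which tends to infinity. We prove the following deterministic statement. There is $c>0$ such that
\begin{equation}\label{eq:det}
\int_B|\pi_w(\eta)-\varphi_N(\eta-\hat\eta)|\,d\eta\geq c
\end{equation}
whenever $N\geq1/c$, $\|\hat\eta-\eta_0\|\leq c$, and the pseudocoreset has size at most $M$ and $Z(w)<\infty$. The theorem then follows from the last claim of Lemma~\ref{lem:laplace} applied to $\pi$, the triangle inequality, and Pinsker's inequality.

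Suppose the statement is false. Then along some sequence $N\to\infty$ there are $\hat\eta\to\eta_0$ and pseudocoresets for which the integral in \eqref{eq:det} tends to zero. We pass to subsequences freely.

\emph{Step 1: the limit of the weights.} In the variable $u=\sqrt N(\eta-\hat\eta)$, the densities converge in $L^1$, and hence almost everywhere along a subsequence. The prior density is positive and continuous at $\eta_0$. So for some $c_0\in\R$ and almost every $u$,
\[
f_N(u):=\ell_w(\hat\eta+u/\sqrt N)-\log Z(w)-\tfrac d2\log N\longrightarrow c_0-\tfrac12u^THu.
\]
By Lemma~\ref{lem:local}(c), $v_1^THv_1=\Var_{p_0}(X)>0$ and
\[
f_N(u+v_1)-2f_N(u)+f_N(u-v_1)=-\frac{\bar w}N\big(v_1^THv_1+o(1)\big).
\]
For almost every $u$ the left side tends to $-v_1^THv_1$. Therefore $\bar w/N\to1$.

By Lemma~\ref{lem:local}(a), $f_N$ now differs from its second-order Taylor polynomial at 0 by $O(\|u\|^3/\sqrt N)$. Quadratic polynomials that converge almost everywhere converge coefficientwise, so
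\[
\log Z(w)=\ell_w(\hat\eta)+O(\log N),\qquad\nabla\ell_w(\hat\eta)=o(\sqrt N),\qquad\nabla^2\ell_w(\hat\eta)/N\to-H.
\]
Let $\nu_N=N^{-1}\sum_mw_m\delta_{y_m}$. Moving from $\hat\eta$ to $\eta_0$ by Lemma~\ref{lem:local}(a) gives $\nu_NV\to P_0V$ and $\ell_w(\hat\eta)=\ell_w(\eta_0)+o(N)$. By Lemma~\ref{lem:local}(c), $\nu_N(1+x^2)$ is bounded. Hence a subsequence of $\nu_N$ converges weak-$*$ to a positive functional $\cL$ on $\cC$, and
\begin{equation}\label{eq:Zupper}
\cL V=P_0V,\qquad N^{-1}\log Z(w)\to\cL\log p_0.
\end{equation}

\emph{Step 2: heavy points.} Let $\delta=(1+\eps/2)\Delta$. Choose $R$ so that $\nu_N([-R,R])\geq1-\eps/2$ for large $N$. Add points of weight zero until $[-R,R]$ contains exactly $M$ points, and number these in decreasing order of weight. For $1\leq j<K$, by \eqref{eq:W},
\[
\frac1j\sum_{k\leq j}w_k\geq\frac{(1-\eps/2)N}M\geq\frac{1-\eps/2}{1-\eps}W(\Delta N)>(1+\eps/2)W(\Delta N)\geq W(\delta N).
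\]
By convexity of $\Lambda$,
\begin{equation}\label{eq:heavy}
\sum_{k\leq j}\Lambda(w_k)\geq j\delta N,\qquad0\leq j<K.
\end{equation}

\emph{Step 3: collapsing $j$ components.} Fix $0\leq j<K$ and $\zeta\in(0,1)$. Fix $p\in\cM_{K-j}$, written with $K-j$ positive weights. By norm continuity, there is a nonempty open set $E$ of values of $(a,(\mu_k,\sigma_k)_{k>j})$ on which $\min_ka_k$ is bounded away from zero and
\[
\sum_{k>j}a_k\phi_{\mu_k,\sigma_k}(x)\geq p(x)e^{-\zeta(1+x^2)}\qquad\text{for all }x.
\]
Integrate over $E$, and over $\sigma_k\leq1$ and $|\mu_k-y_k|\leq\sigma_k$ for each $k\leq j$. At $y_k$ with $k\leq j$, use $p_\theta(y_k)\geq e^{-C}p(y_k)/\sigma_k$. At all other points, use the last display. By \eqref{eq:spike},
\[
\log Z(w)\geq N\nu_N\log p-\zeta N\nu_N(1+x^2)+\sum_{k\leq j}\big(\Lambda(w_k)-Cw_k\big)-C,
\]
where $C$ depends on $p$, $\zeta$ and $R$ but not on $N$. Since $\Lambda$ is bounded below and $\Lambda(t)/t\to\infty$, there is $C'$ with $Ct\leq\zeta\Lambda(t)+C'$ for all $t\geq0$. Dividing by $N$ and using \eqref{eq:Zupper} and \eqref{eq:heavy} gives
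\[
\cL\log p_0\geq\cL\log p-\zeta\cL(1+x^2)+(1-\zeta)j\delta.
\]
Let $\zeta\to0$. Lemma~\ref{lem:relax} then gives $\delta\leq\Delta$, which contradicts the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:priors}]
In the first row, $\Lambda(t)<\infty$ exactly when $t<1+r$, so $W(s)\to1+r$.

For $t\geq1$, $e^{\Lambda(t)}$ differs from $\int\sigma^{1-t}g$ by at most 1. For the log-normal prior this gives $\Lambda(t)\sim v^2t^2/2$ and $W(s)\sim\sqrt{2s}/v$. For the inverse-gamma prior, $\sigma^{-2}$ has a gamma distribution, and Stirling's formula gives $\Lambda(t)\sim\frac t2\log t$ and $W(s)\sim2s/\log s$.

In the last two rows, the density of $l$ is proportional to $e^{-\Psi(|l|)}$ with $\Psi$ increasing. Let $\Psi^*(u)=\sup_{l\geq0}(ul-\Psi(l))$. For large $u$,
\[
e^{\Psi^*(u)-u}\leq\int_0^\infty e^{ul-\Psi(l)}dl\leq e^{\Psi^*(u+1)},
\]
where the lower bound comes from the unit interval to the left of a maximizer. In the fourth row, $\Psi^*(u)=\Theta(u^{1/(1-\rho)})$, so $W(s)=\Theta(s^{1-\rho})$. In the fifth, $\Psi^*(u)\sim u(\log u)^\kappa$, so $W(s)\sim s/(\log s)^\kappa$.

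The table follows from $M_N^\star=N/W(\Delta N)$ and from inverting $s/W(s)$.
\end{proof}

In the remaining proofs, let $D=(\ell_w-\ell)-(\ell_w-\ell)(\eta_0)$ and $u=\eta-\eta_0$. By the definition of $G$,
\begin{equation}\label{eq:D}
\sum_mw_m(1+y_m^2)=O_p(N)\quad\Longrightarrow\quad|D|\leq O_p(N)\,G\ \text{ on the whole parameter space}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Associate with $X_n$ the vector consisting of 1 and all partial derivatives of $\log p_\eta(X_n)$ at $\eta_0$ of orders $1,\dots,k$. It has $\binom{d+k}k$ entries. By Carath\'eodory's theorem for cones, the sum of these $N$ vectors is a nonnegative combination of at most $\binom{d+k}k$ of them.

The resulting coreset has $\bar w=N$, and $\sum_mw_my_m^2=\sum_nX_n^2$ by Lemma~\ref{lem:local}(c). So \eqref{eq:D} applies. By Lemma~\ref{lem:local}(a), $|D|\leq CN\|u\|^{k+1}$ on $B$. Lemma~\ref{lem:laplace} for $\pi$ gives
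\[
\Var_\pi(\ell_w-\ell)\leq\int D^2d\pi=O_p(N^{1-k})+O_p(N^2e^{-cN})=O_p(N^{1-k}).
\]
The size is bounded and $M_N^\star\to\infty$, so Theorem~\ref{thm:lower} gives $\TV(\pi,\pi_w)\to1$ and $\KLmin(w)\to\infty$ in probability. By \eqref{eq:campbell}, $\beta_N\geq1/(4\Var_\pi(\ell_w-\ell))$ w.h.p. Taking $k>\alpha+1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number $M'$ of retained points is binomial with parameters $N$ and $M/N$. Since $M\to\infty$, $M'/M\to1$ in probability. Given $M'$, the retained points $Y_1,\dots,Y_{M'}$ are i.i.d.\ from $Q$. With $N'=N$, set
\begin{equation}\label{eq:calib}
w_m=\frac{N'}{M'}\big(1+\lambda^TS(Y_m)\big),\qquad\lambda=\Big(\frac1{M'}\sum_mS(Y_m)S(Y_m)^T\Big)^{-1}\Big(\frac1N\sum_nS(X_n)-\frac1{M'}\sum_mS(Y_m)\Big).
\end{equation}
Then $\nabla\ell_w(\eta_0)=(N'/N)\nabla\ell(\eta_0)$. We have $QS=P_0S=0$, and $QSS^T$ is finite and positive definite by (Q1). Hence $\lambda=O_p(M^{-1/2})$ and $\max_m\|S(Y_m)\|=o_p(M^{1/2})$. So the weights are well defined and positive w.h.p., and the first condition in \eqref{eq:hyp} holds. On the exceptional event, any weights may be used.

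Choose $\delta\in(0,\Delta(Q))$ and $\gamma\in(0,1)$ with $(1+2\gamma)\Delta(Q)/\delta<1+\eps/2$. By \eqref{eq:W}, w.h.p.,
\[
(1+2\gamma)\frac N{M'}\leq\frac{1+2\gamma}{1+\eps/2}W(\Delta(Q)N)<\frac\delta{\Delta(Q)}W(\Delta(Q)N)\leq W(\delta N).
\]
This gives the second condition in \eqref{eq:hyp}, so Lemma~\ref{lem:laplace} applies to both $\pi_w$ and $\pi$.

At $\eta_0$, the function $D$ has value zero, gradient zero and Hessian $o_p(N)$. Thus $|D|\leq o_p(N)\|u\|^2+O_p(N)\|u\|^3$ on $B$. Using \eqref{eq:D} on $B^c$,
\[
\KL(\pi_w\|\pi)+\KL(\pi\|\pi_w)=\int D\,d\pi_w-\int D\,d\pi=o_p(1)+O_p(N^{-1/2})+O_p(Ne^{-cN})=o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $Q=P_0$, $\delta=\Delta(P_0)/2$ and $c=\min\{1,\delta\}/4$. Take $\gamma\in(0,1)$ with $\Lambda(1+2\gamma)<\infty$. Use the weights \eqref{eq:calib} with $Y_m=X_m$, $M'=M$ and
\[
N'=\max\{M,\min\{N,\Gamma(cM)\}\}\leq N.
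\]
The first condition in \eqref{eq:hyp} holds as before. If $N'=M$, the second holds for large $N$ by the choice of $\gamma$. Otherwise $N'\leq\Gamma(cM)$, so $(1+2\gamma)N'/M\leq3cW(N')<W(\delta N')$, and it holds again. Since $\nabla\ell_w(\eta_0)=O_p(\sqrt{N'})$, Lemma~\ref{lem:laplace} applies to both posteriors and gives
\[
\log\frac{\pi_w}\pi=D-\frac d2\log\frac N{N'}+O_p(1),
\]
where the last term does not depend on $\theta$. On $B$ we have $|D|\leq O_p(\sqrt N)\|u\|+O_p(N)\|u\|^2$, and \eqref{eq:D} applies on $B^c$. Therefore $\int|D|\,d\pi=O_p(1)$ and $\int|D|\,d\pi_w=O_p(N/N')$. Both claims follow because $N/N'\leq\max\{1,N/\Gamma(cM)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (b) follows from Theorems~\ref{thm:lower} and~\ref{thm:sharp}. For (a) and (c), we may assume that $\eps$ is small. The optimized weights are no worse, up to $1/N$, than those of Theorem~\ref{thm:upper}. We apply that theorem with $M=(1+\eps/4)N/W(\Delta(Q)N)$.

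If $W$ is bounded, take $Q=P_0$. Then $W(\Delta(P_0)N)/W(\Delta N)\to1$. Also $M\leq N$ eventually, because $\lim_{s\to\infty}W(s)>1$.

If $W$ is unbounded, then $M=o(N)$, so the inclusion probabilities are eventually at most 1 for any fixed admissible $Q$. By \eqref{eq:W},
\[
\frac N{W(\Delta(Q)N)}\leq\frac\Delta{\Delta(Q)}M_N^\star.
\]
Choosing $Q$ with $\Delta/\Delta(Q)\leq1+\eps/4$ proves (a), and choosing $Q=P_0$ proves (c).
\end{proof}

\end{document}
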